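\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\e}{{\rm e}}
\newcommand{\im}{{\rm i}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\Ecal}{{\mathcal E}}
\newcommand{\Fcal}{{\mathcal F}}
\newcommand{\Jcal}{{\mathcal J}}
\newcommand{\Scal}{{\mathcal S}}
\newcommand{\Wcal}{{\mathcal W}}
\newcommand{\eps}{\varepsilon}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}

\begin{document}

\title{The limits of multiplicative kernels for portfolio valuation:\\ sharp bounds for the Asian put}
\author{Claude}
\date{Autonomous unpublished manuscript}
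\maketitle

\begin{abstract}
Kernel methods for portfolio valuation obtain the value process in closed form by approximating the payoff with a sum of $n$ functions that factorize over time. We determine how accurate such a sum can be for the arithmetic Asian put with $T$ equidistant dates in the Black--Scholes model. For large $T$ and small $\eps$, the logarithm of the number of terms needed for $L^2$-error $\eps$ has exact order $T\log(1+\eps^{-1/3}/T)$. For $T\ge\log n$, the best error is thus of order $(\log n)^{-3}$ at maturity. After a fixed fraction $\theta<1$ of the option's life it is $\exp(-(1+o(1))(\log\log n)^2/(\sigma^2\theta))$, where $\sigma^2$ is the total variance. The lower bounds hold for every multiplicative kernel, sample and tuning, and also for tree ensembles and shallow neural networks. The exponentiated kernel attains them if its centers and coefficients are chosen freely. In contrast, a barrier reverse convertible on a fixed number of stocks needs at most $\exp(C\log^4(1/\eps))$ terms, for every $T$.
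\end{abstract}

\section{Introduction}\label{secintro}

Measuring and hedging the risk of a portfolio requires its value at future dates. Let $X=(X_1,\dots,X_T)$ be a stochastic driver with independent components, risk-neutral distribution $\Q$ and natural filtration $\Fcal_t$. A payoff $f\in L^2_\Q$ has the value process
\[ V_t=\E[f(X)\mid\Fcal_t],\quad t=0,\dots,T.\]
Boudabsa and Filipovi\'c \cite{BF} learn $f$ by kernel ridge regression from $n$ simulated paths $\boldsymbol X=(X^{(1)},\dots,X^{(n)})$. The tractable kernels they propose are multiplicative, so that their estimator reads
\begin{equation}\label{eqest}
 f_{\boldsymbol X}(x)=\sum_{j=1}^n c_j\prod_{t=1}^T k_t(x_t,X^{(j)}_t).
\end{equation}
The conditional expectations $V_{\boldsymbol X,t}=\E[f_{\boldsymbol X}(X)\mid\Fcal_t]$ can then be taken factor by factor. They prove that $f_{\boldsymbol X}$ lies within $C(\eta)/\sqrt n$ of a regularized projection $f_\lambda$ of $f$, with probability at least $1-\eta$. This rate does not depend on $T$. For universal kernels $f_\lambda$ tends to $f$ as $\lambda\to0$, at a speed that is left open.

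How small can the total error be made by a better choice of the factors $k_t$, the sampling measure, or the regularization? We study this question for a standard path-dependent contract. Let the $X_t$ be i.i.d.\ standard Gaussians. Fix a volatility $\sigma>0$, a risk-free rate $r$ and a strike $K>0$, normalize the maturity to one year, and set $\mu=r-\sigma^2/2$. The log-price, price and running average are
\begin{equation}\label{eqBS}
 Y_t=\frac{\mu t}{T}+\frac{\sigma}{\sqrt T}\sum_{s\le t}X_s,\qquad S_t=\e^{Y_t},\qquad A_t=\frac1T\sum_{s=1}^tS_s .
\end{equation}
Omitting the constant discount factor, the arithmetic Asian put pays
\begin{equation}\label{eqput}
 f(X)=(K-A_T)^+.
\end{equation}
This function is bounded by $K$ and is $\sigma K$-Lipschitz on $\R^T$, for every $T$.

Let $e_n(V_t)$ be the smallest $L^2_\Q$-error for $V_t$ of a sum of $n$ products or ridge functions. We show that, for large $n$ and uniformly in $T\ge\log n$,
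\begin{equation}\label{eqrates}
 e_n(V_T)\asymp(\log n)^{-3},\qquad
 \log e_n(V_{\lfloor\theta T\rfloor})\sim-\frac{(\log\log n)^2}{\sigma^2\theta}\quad\text{for fixed $\theta\in(0,1)$.}
\end{equation}
At maturity we also find the transition to the regime where $T$ is smaller than $\log n$. Hence no estimator of the form \eqref{eqest} has a polynomial rate uniformly in $T$, at maturity or at these earlier dates. The obstacle is the form of the estimator. It remains when $f$ is known and computing power is unlimited. Our upper bounds show that the lower bounds are sharp for this form. They do not assert that ridge regression on an i.i.d.\ sample attains them.

Neither path dependence nor lack of smoothness explains \eqref{eqrates} by itself. The path-dependent test case of \cite{BF}, the barrier reverse convertible, is discontinuous. Yet we show that it needs only quasi-polynomially many terms, uniformly in $T$.

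Our paper relates to several strands of the literature. Closed form value processes are also obtained from tree ensembles in \cite{BF2} and from polynomials and shallow neural networks in \cite{FF}. For regression with prescribed basis functions, \cite{GY} determine how many paths are needed in examples with polynomial bases, and \cite{BPS} obtain fast rates for the regress-later method. Rotation-invariant kernels with randomly sampled centers learn only low-degree polynomials in high dimensions, see \cite{DWY} and the references therein. These results concern a given basis or a given way of sampling, whereas we optimize over both.

The closest lower bounds come from the study of depth separation. Splitting the variables into odd and even ones is used in \cite{CSS,KNO} to show that generic hierarchical tensors and tensor trains have exponential canonical rank. Exponential lower bounds for sums of ridge functions go back to \cite{ES}; see \cite{SES,SRV} for Lipschitz targets under specially chosen distributions. Recently, \cite{BGO} treat radial targets under the Gaussian measure by Hermite expansions, and \cite{DS} treats product distributions. The latter expands an oscillating target into frequencies and factorizes a correlation bound over pairs of variables, a plan which our lower bound shares. In these works the target is designed to be hard. Here it is a given contract, for which we find matching bounds jointly in the accuracy and the dimension. To the best of our knowledge, neither half of \eqref{eqrates} was known. Our tools include the $L^2$-estimate for oscillatory integrals \cite{Ho} in its simplest, bilinear case, Maurey's sampling argument as used in \cite{Ba}, Smolyak's truncation of products \cite{Sm}, and the adaptive search for a Brownian extremum in \cite{CHH,GVM}.

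We write $\E$ for the expectation under $\Q$ and $\|\cdot\|$ for the norm of $L^2_\Q$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(\sigma,r,K)$ and may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. No constant, and no $o(1)$ term, depends on $T$.

Section~\ref{secapprox} defines the approximation problem. Section~\ref{secmat} treats the Asian put at maturity, and Section~\ref{secint} treats earlier dates. Section~\ref{secbar} turns to barrier products. Section~\ref{secconc} concludes. Section~\ref{secfacts} provides some Gaussian and Fourier estimates, and Section~\ref{secproofs} contains the proofs.

\section{Closed form approximation}\label{secapprox}

We begin with a class of functions that is large enough to contain all estimators \eqref{eqest}.

\begin{definition}
A real function $g\in L^2_\Q$ is \emph{elementary} if it is a product $g(x)=\prod_{t=1}^Tg_t(x_t)$ or a ridge function $g(x)=g_0(a^\top x)$. We denote by $\Scal_n$ the set of sums of $n$ elementary functions, and by $\Ecal_n\subset\Scal_n$ the set of functions $\sum_{j=1}^nc_j\e^{x^\top y_j}$ with $c_j\in\R$ and $y_j\in\R^T$.
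\end{definition}

We impose no smoothness on the functions $g_t$ and no bounds on weights or coefficients. The set $\Scal_n$ is stable under $\E[\,\cdot\mid\Fcal_t]$. It contains $f_{\boldsymbol X}$ and $V_{\boldsymbol X,t}$ for every kernel in \cite[Section 5]{BF}, even if the kernel and the sample are chosen in response to the data. It also contains every ensemble of axis-parallel regression trees with $n$ leaves in total, every combination of $n$ tensor Hermite polynomials, and every network with one hidden layer of $n$ square-integrable neurons. The much smaller set $\Ecal_n$ consists of the expansions \eqref{eqest} for the exponentiated kernel $\e^{\beta x^\top y}$ of \cite{BF}, with $\beta>0$ and with free centers and coefficients.

For $F\in L^2_\Q$ we define the best error and the number of terms needed,
\[ e_n(F)=\inf_{g\in\Scal_n}\|F-g\|,\qquad N(F,\eps)=\min\{n\ge1\mid e_n(F)\le\eps\}.\]
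We define $e_n^{\exp}$ and $N^{\exp}$ in the same way with $\Ecal_n$ in place of $\Scal_n$. Clearly $e_n\le e_n^{\exp}$ and $N\le N^{\exp}$. We prove all lower bounds for $\Scal_n$ and all upper bounds for $\Ecal_n$.

\section{The Asian put at maturity}\label{secmat}

Our first main result gives the order of $\log N$ for the payoff \eqref{eqput}, jointly in $T$ and $\eps$. We set
\[ H(T,\eps)=T\log\left(1+\frac{\eps^{-1/3}}{T}\right).\]

\begin{theorem}\label{thmmat}
There are positive constants $c,C,\eps_0,T_0$, depending only on $(\sigma,r,K)$, such that for all $T\ge T_0$ and $0<\eps\le\eps_0$,
\[ cH(T,\eps)\le\log N(f,\eps)\le\log N^{\exp}(f,\eps)\le CH(T,\eps).\]
\end{theorem}

The number of terms thus grows exponentially with the number of dates until $T$ reaches the order $\eps^{-1/3}$. From there on its logarithm stays of order $\eps^{-1/3}$. We note two consequences for the method of \cite{BF}.

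\begin{corollary}\label{cormat}
\begin{enumerate}
\item[(i)] For large $n$ and all $T\ge\log n$, we have $e_n(f)\asymp e^{\exp}_n(f)\asymp(\log n)^{-3}$. In particular, $\|f-f_{\boldsymbol X}\|\ge c(\log n)^{-3}$ for every realization of every estimator \eqref{eqest}.
\item[(ii)] Let $\eps$ be small, $T\ge\eps^{-1/3}$ and $\eta<1$. Assume that $\|f-f_\lambda\|\le\eps/2$ and that, for every $n$, an estimator \eqref{eqest} satisfies $\|f_{\boldsymbol X}-f_\lambda\|\le C(\eta)/\sqrt n$ with probability at least $1-\eta$. Then $C(\eta)\ge\exp(c\eps^{-1/3})$.
\end{enumerate}
\end{corollary}

Part (ii) applies to the finite sample guarantee in \cite{BF}, with a multiplicative kernel, and to any refinement of its constant.

Theorem~\ref{thmmat} rests on two propositions about the Fourier modes $\e^{\im\xi A_t}$. For the first, we write $Y_s=\mu s/T+Y^o_s+Y^e_s$, where $Y^o_s$ and $Y^e_s$ collect the odd and even terms of the sum in \eqref{eqBS}, and we define the event
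\[ \Gamma_u=\Big\{\max_{s\le u}|Y^o_s|\le1\Big\}\cap\Big\{\max_{s\le u}|Y^e_s|\le1\Big\}.\]
A function has \emph{rank} at most $R$ if it is a sum of $R$ products $g_og_e$, where $g_o,g_e\in L^2_\Q$ depend only on the odd and even coordinates, respectively.

\begin{proposition}\label{proplow}
Let $m\ge1$ and $6m\le u\le t\le T$ be integers, and let $\omega:\R\to[0,1]$ be measurable. If $g$ has rank at most $R$, then for all $\xi\ne0$,
\[ \left|\E\left[g\,\omega(Y_t)1_{\Gamma_u}\e^{\im\xi A_t}\right]\right|\le\sqrt R\,\|g\|\,\rho(\xi),\qquad \rho(\xi)=\left(\frac{C_0m^2T^2}{u^2|\xi|}\right)^{m/2},\]
where $C_0=144\,\e^{2+|\mu|}/\sigma^2$.
\end{proposition}

For the second, we denote by $\Wcal$ the space of functions $G(x)=\int\e^{\im a^\top x}\nu(da)$, where $\nu$ is a complex measure. The norm $\|G\|_\Wcal$ is the total variation of $\nu$.

\begin{proposition}\label{propup}
Let $M,T\ge4$ and $1\le t\le T$ be integers, and set $m=\min\{M,T\}$. There exist a function $\Pi:\R^T\to[0,1]$ and functions $G_\xi\in\Wcal$, for $|\xi|\le M^2$, such that
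\[ \|G_\xi\|_\Wcal\le(CM/m)^m,\qquad \|G_\xi-\Pi\e^{\im\xi A_t}\|+\|(1-\Pi)1_{\{A_t\le K\}}\|\le C\e^{-c\sqrt m}.\]
The measure representing $G_\xi$ is weakly continuous in $\xi$.
\end{proposition}

The exponent $1/3$ can be read off from these statements. On a fine time grid, the mode of frequency $\xi$ costs a number of terms that is exponential in $\sqrt{|\xi|}$. Discarding the frequencies above $\xi$ in the put payoff leaves an error of order $\xi^{-3/2}$.

\section{Earlier dates}\label{secint}

The experiments in \cite{BF} show much smaller errors before maturity than at maturity. Our second main result measures this gain for the Asian put, including the constant in the exponent.

\begin{theorem}\label{thmint}
Fix $\theta\in(0,1)$ and let $t=\lfloor\theta T\rfloor$. As $n\to\infty$, uniformly in $T\ge\log n$, both $e_n(V_t)$ and $e_n^{\exp}(V_t)$ are of the form
\[ \exp\left(-(1+o(1))\frac{(\log\log n)^2}{\sigma^2\theta}\right).\]
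\end{theorem}

This error decays faster than every power of $1/\log n$ and slower than every power of $1/n$. It comes from rare paths on which $A_t$ is close to $K$ and the stock has fallen to about $(\log n)^{-2}$. On these paths the remaining randomness is too small to smooth the kink of the payoff at the resolution that $n$ terms provide.

\begin{remark}
The value processes of the Asian call and put differ by $\E[A_T\mid\Fcal_t]-K$. This is a constant plus an average of exponentials of bounded norm, so sampling the average approximates it in $\Ecal_n$ with error $C/\sqrt n$. Hence \eqref{eqrates} also holds for the call, for $T\ge\log(2n)$.
\end{remark}

\begin{remark}
Theorems~\ref{thmmat} and \ref{thmint} are asymptotic. At a volatility of $20\%$ the constant $1/(\sigma^2\theta)$ is large, and our bounds do not rule out useful accuracy at moderate sample sizes.
\end{remark}

\section{Barrier products}\label{secbar}

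We now let the $X_t$ be standard Gaussians on $\R^d$ and consider $d$ stocks $S_{i,t}=\e^{Y_{i,t}}$, where
\[ Y_{i,t}=(r-\sigma_i^\top\sigma_i/2)\frac tT+\frac1{\sqrt T}\sum_{s\le t}\sigma_i^\top X_s\]
with nonzero volatility vectors $\sigma_i\in\R^d$. The set $\Ecal_n$ is defined on $\R^{dT}$. The barrier reverse convertible in \cite[Section 6]{BF}, with barrier $B\in(0,1)$, is an affine function of
\[ f_B(X)=1_{\{\min_{i,t}S_{i,t}\le B\}}\big(K-\min_iS_{i,T}\big)^+.\]

\begin{theorem}\label{thmbar}
There is a constant $C$, depending only on $(d,r,\sigma_1,\dots,\sigma_d,B,K)$, such that for all $T\ge1$ and $0<\eps\le1/2$,
\[ N^{\exp}(f_B,\eps)\le\exp\big(C\log^4(1/\eps)\big).\]
\end{theorem}

The reason is that a barrier crossing can be detected, with high probability, by looking at the path on a few adaptively chosen dates. We do not claim that the exponent $4$ is optimal. The comparison with Theorem~\ref{thmmat} shows that good results for barrier products need not carry over to products with arithmetic averaging.

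\section{Conclusion}\label{secconc}

We have determined the best rates that multiplicative kernels can reach for the Asian put in the Black--Scholes model. When the number of dates is at least $\log n$, the error is of order $(\log n)^{-3}$ at maturity, and it decays more slowly than any power of $1/n$ after any fixed fraction of the option's life. Tree ensembles and shallow networks are subject to the same limit.

A polynomial rate that is uniform in $T$ therefore requires other building blocks. Kernels of the running average are a natural choice. Indeed, by \eqref{eqfourier} below, a sum of $n$ functions $\cos(\xi A_T)$ approximates $f$ with error $K/\sqrt n$, and their conditional expectations involve only one univariate characteristic function per date. It remains open whether a practical fitting procedure attains the rates \eqref{eqrates}, and whether barrier products admit a polynomial number of terms.

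\appendix

\section{Some Gaussian and Fourier estimates}\label{secfacts}

The Gaussian random walks and bridges below embed in Brownian motions and bridges. We use the resulting bounds on their maxima without further comment. In particular,
\begin{equation}\label{eqGamma}
 \Q[\Gamma_u]\ge c,\qquad 1-\Q[\Gamma_u]\le4\e^{-T/(2\sigma^2u)}.
\end{equation}

\subsection{Projection on polynomials}

Let $P_L$ be the orthogonal projection in $L^2_\Q$ on the polynomials of degree less than $L$, with $P_0=0$. The Hermite expansion of $\nabla F$ gives
\begin{equation}\label{eqtail}
 \|F-P_LF\|\le\operatorname{Lip}(F)/\sqrt L .
\end{equation}
The gradient of $A_T$ has length at most $\sigma A_T$. Hence $f$, and therefore every $V_t$, is $\sigma K$-Lipschitz. We also have $0\le V_t\le K1_{\{A_t\le K\}}$.

\begin{lemma}\label{lempoly}
If $g$ is elementary, then $P_Lg$ has rank at most $L$. If $g$ is a ridge function, then $P_Lg$ lies in the closure of $\Ecal_L$.
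\end{lemma}

\begin{proof}
A product can be written as $g_og_e$, and $P_L(g_og_e)=\sum_{l=0}^{L-1}(P_{l+1}g_o-P_lg_o)\,P_{L-l}g_e$. For a ridge function we may take $a$ to be a unit vector. Then $P_Lg=p(a^\top x)$ for a polynomial $p$ of degree less than $L$. Split $a^\top x=z_o+z_e$ into its odd and even parts. Taylor's formula $p(z_o+z_e)=\sum_{l<L}z_o^l\,p^{(l)}(z_e)/l!$ bounds the rank. Finally, $p((\e^{ha^\top x}-1)/h)$ belongs to $\Ecal_L$ and converges to $p(a^\top x)$ in $L^2_\Q$ as $h\to0$.
\end{proof}

\subsection{Fourier transforms of measures}

The space $\Wcal$ is a Banach algebra under pointwise multiplication. For a function $\varphi$ on $\R$ we have
\begin{equation}\label{eqH1}
 \|\varphi(a^\top x+b)\|_\Wcal\le\|\varphi\|_\Wcal\le\|\varphi\|_{L^2(\R)}+\|\varphi'\|_{L^2(\R)},
\end{equation}
the second inequality by Cauchy--Schwarz and Plancherel. The hat function $\Lambda(z)=(1-|z|)^+$ has a nonnegative Fourier transform, so that $\|\Lambda\|_\Wcal=1$. It describes \emph{random rounding}: if $\vartheta$ is uniform on $[0,1)$, then $\lfloor z+\vartheta\rfloor$ equals $k\in\Z$ with probability $\Lambda(z-k)$. We fix a smooth cutoff $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.

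\begin{lemma}\label{lemmaurey}
If $F$ is real and Lipschitz, and $G\in\Wcal$, then for all $n,L\ge1$,
\[ e^{\exp}_{nL}(F)\le\|F-G\|+\|G\|_\Wcal/\sqrt n+\operatorname{Lip}(F)/\sqrt L.\]
\end{lemma}

\begin{proof}
The real part of $G$ is the mean of $\|G\|_\Wcal\cos(a^\top x+b)$ for a random pair $(a,b)$. The average $g$ of $n$ independent copies has expected squared distance at most $\|G\|_\Wcal^2/n$ from it. Fix a realization within that distance. Then $P_Lg$ lies in the closure of $\Ecal_{nL}$ by Lemma~\ref{lempoly}, and $\|F-P_Lg\|\le\|F-g\|+\|F-P_LF\|$. Now use \eqref{eqtail}.
\end{proof}

\subsection{The distribution of the average}

\begin{lemma}\label{lemlaw}
\begin{enumerate}
\item[(i)] $A_T$ has a density that is bounded by $C$.
\item[(ii)] Let $\theta\in(0,1]$ and $0<\kappa\le\min\{\theta/5,K\e^{-2-|\mu|}/2\}$. Let $T\ge1/\kappa$, $t=\lfloor\theta T\rfloor$ and $u=\lfloor\kappa T\rfloor$. For every interval $I\subset[3K/4,2K]$ and every $y\ge0$,
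\[ \Q[\Gamma_u,\ A_t\in I,\ Y_t\le-y]\ge c_{\theta,\kappa}\,|I|\exp\left(-\frac{y^2}{2\sigma^2(\theta-4\kappa)}\right).\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i): The bridge $b_s=Y_s-Y_Ts/T$ is independent of $Y_T$. Given the bridge, $A_T=a(Y_T)$ with $a'(z)\ge\frac12\e^{-\max_s|b_s|-|z|}$. The conditional density of $A_T$ is thus at most $C\e^{\max_s|b_s|}$, which has bounded mean.

(ii): Note that $\kappa/2\le u/T\le\kappa$. Let $D=Y_{2u}-Y_u$. We condition on the bridge of $Y$ over $[u,2u]$ and on the $X_s$ with $s\notin(u,2u]$, which are independent of $D$. For a constant $z_0>0$ to be chosen, let $\Omega_1$ be the event that $\Gamma_u$ holds, the bridges of $Y$ over $[u,2u]$ and $[2u,t]$ stay in $[-1,1]$, and $Y_t-Y_{2u}\le-y-z_0-2-|\mu|$. These four conditions are independent, and $Y_t-Y_{2u}$ has variance at least $\sigma^2(\theta-3\kappa)$. Hence $\Q[\Omega_1]\ge c_{\theta,\kappa}\exp(-y^2/(2\sigma^2(\theta-4\kappa)))$, provided $z_0$ does not depend on $T$ or $y$.

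On $\Omega_1$ we have $A_u\le K/2$ and $Y_s-Y_{2u}\le1$ for $2u\le s\le t$. Moreover, $A_t=A_u+a(D)$, where $a(z)$ is a positive combination of functions $\e^{\lambda z}$ with $0<\lambda\le1$. Thus $0<a'\le a$, and
\[ a(-z_0)\le\e^{3+|\mu|}(1/z_0+\e^{-z_0}),\qquad a(z_0)\ge\e^{-3-|\mu|}\kappa\,\e^{z_0/2}/4.\]
We choose $z_0$ such that these bounds are at most $K/4$ and at least $2K$, respectively. Then $A_t\in I$ holds for $D$ in a subinterval of $[-z_0,z_0]$ of length at least $|I|/(2K)$, and $Y_t\le-y$ for such $D$. The density of $D$ on $[-z_0,z_0]$ is bounded below uniformly in $T$, which proves the claim.
\end{proof}

\section{Proofs}\label{secproofs}

\subsection{Proof of Proposition~\ref{proplow}}

By the singular value decomposition, $g=\sum_{i=1}^Rg_{o,i}g_{e,i}$ with $\sum_i\|g_{o,i}\|\|g_{e,i}\|\le\sqrt R\|g\|$. It is thus enough to consider $g=g_og_e$.

Let $q=\lfloor u/(6m)\rfloor\ge u/(12m)$. We divide the first $6qm$ dates into $m$ periods of $6q$ dates, and every period into thirds. Each third contains $q$ odd and $q$ even dates. For period $j$ we define
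\[ U_j=\frac1{\sqrt q}\sum_{\substack{s\text{ odd}\\ \text{first third}}}X_s,\qquad
 Z_j=\frac1{\sqrt{2q}}\Bigg(\sum_{\substack{s\text{ even}\\ \text{second third}}}X_s-\sum_{\substack{s\text{ even}\\ \text{last third}}}X_s\Bigg).\]
These are coordinates of $X$ along $2m$ orthonormal directions. We condition on the orthogonal component $X'$ of $X$. Then $U$ and $Z$ are independent standard Gaussians on $\R^m$. The odd coordinates of $X$ are functions of $U$, and the even ones are functions of $Z$. In particular, $\Gamma_u=\{U\in\Gamma^o\}\cap\{Z\in\Gamma^e\}$ for some sets $\Gamma^o,\Gamma^e\subset\R^m$, which we may assume to be nonempty.

Let $s_j$ be the last date of the first third of period $j$, and let $J_j$ consist of the other two thirds. The variable $Z_j$ enters $Y_s$ only for $s\in J_j$. It does so with coefficients $\lambda_s\ge0$ that form a tent, vanish at the end of the period, and satisfy $\sum_{s\in J_j}\lambda_s=2q^2\sigma/\sqrt{2qT}$. For $s\in J_j$, the increment $Y_s^o-Y^o_{s_j}$ does not depend on $U$. Therefore $Y_t$ is a function of $U$, and
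\[ A_t=\alpha_0(U)+\sum_{j=1}^m\alpha_j(U)\beta_j(Z_j),\qquad \alpha_j=\exp(Y^o_{s_j}),\qquad\beta_j=\frac1T\sum_{s\in J_j}\frac{S_s}{\alpha_j},\]
for some function $\alpha_0$. The phase is thus bilinear in $\alpha=(\alpha_1,\dots,\alpha_m)$ and $\beta=(\beta_1,\dots,\beta_m)$.

Up to a constant, $\log\alpha_j$ equals $\sigma\sqrt{q/T}(U_1+\dots+U_j)$, and $\beta_j$ is strictly increasing. So $U\mapsto\alpha$ and $Z\mapsto\beta$ are injective. On $\Gamma^o\times\Gamma^e$ we have $S_s\ge\e^{-2-|\mu|}$ for $s\le u$, and the Jacobian determinants $D_\alpha$, $D_\beta$ satisfy
\[ D_\alpha(U)D_\beta(Z)=\prod_{j=1}^m\sigma\sqrt{\frac qT}\,\frac1T\sum_{s\in J_j}\lambda_sS_s\ge\left(\frac{\sigma^2\e^{-2-|\mu|}q^2}{T^2}\right)^m\ge\left(\frac{u^2}{C_0m^2T^2}\right)^m.\]
As this holds on a product set, the same bound holds for $\inf_{\Gamma^o}D_\alpha\cdot\inf_{\Gamma^e}D_\beta$.

Set $F(U)=g_o\,\omega(Y_t)1_{\Gamma^o}\e^{\im\xi\alpha_0}$ and $G(Z)=g_e1_{\Gamma^e}$. Let $\gamma\le(2\pi)^{-m/2}$ be the standard Gaussian density. The kernel $\e^{\im\xi\alpha^\top\beta}$ has operator norm $(2\pi/|\xi|)^{m/2}$ on $L^2(\R^m)$, by Plancherel's theorem. A change of variables gives
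\begin{align*}
 \left|\E[FG\e^{\im\xi\alpha^\top\beta}\mid X']\right|
 &\le\left(\frac{2\pi}{|\xi|}\right)^{m/2}\left(\int\frac{|F|^2\gamma^2}{D_\alpha}\,dU\right)^{1/2}\left(\int\frac{|G|^2\gamma^2}{D_\beta}\,dZ\right)^{1/2}\\
 &\le\rho(\xi)\,\E[g_o^2\mid X']^{1/2}\,\E[g_e^2\mid X']^{1/2}.
\end{align*}
We integrate over $X'$ and conclude with the Cauchy--Schwarz inequality. \qed

\medskip
Both lower bounds use the proposition in the following form.

\begin{lemma}\label{lemdual}
In the setting of Proposition~\ref{proplow}, let $\psi(x)=\int\e^{\im\xi x}\nu(d\xi)$, where $\nu$ has total variation at most $1$ and is carried by $\{|\xi|\ge\Xi\}$. Then $W=\psi(A_t)\omega(Y_t)1_{\Gamma_u}$ satisfies, for all $n,L\ge1$,
\[ |\E[V_tW]|\le\big(e_n(V_t)+\sigma K/\sqrt L\big)\|W\|+2K\sqrt{nL}\,\rho(\Xi).\]
\end{lemma}

\begin{proof}
In the infimum defining $e_n(V_t)$ we may restrict to $g$ with $\|V_t-g\|\le\|V_t\|$, so that $\|g\|\le2K$. By Lemma~\ref{lempoly}, $P_Lg$ has rank at most $nL$. Write $V_t=(V_t-P_Lg)+P_Lg$. Apply Cauchy--Schwarz and \eqref{eqtail} to the first term, and Proposition~\ref{proplow} to the second.
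\end{proof}

\subsection{Proof of Proposition~\ref{propup}}

We localize the path near a step function and expand the exponential around it.

\emph{Step 1: localization.} Partition $\{1,\dots,t\}$ into the nonempty ones among the blocks $I_j=\{s\le t\mid(j-1)T/m<s\le jT/m\}$. There are at most $m$ blocks, and $|I_j|\le2T/m$. Let $\tau_j=\min I_j$, $\tau_0=0$ and $\delta=\sqrt m/M\le1/2$. With auxiliary independent uniform variables $\vartheta_j$, define
\[ k_j=\lfloor Y_{\tau_j}/\delta+\vartheta_j\rfloor,\qquad w_j=\frac{m|I_j|}{T}\e^{k_j\delta},\qquad z_s=Y_s-k_j\delta\quad(s\in I_j),\]
and $k_0=0$. Given $X$, the vector $(k_j)$ takes the value $k$ with probability $\pi_k=\prod_j\Lambda(Y_{\tau_j}/\delta-k_j)$, and $\|\pi_k\|_\Wcal\le1$. We call $k$ \emph{admissible} if
\[ \sum_j|k_j-k_{j-1}|\le C_1M,\qquad\sum_jw_j\le3Km,\qquad\max_jw_j\le6\sqrt m,\]
where $C_1$ is a large integer. There are at most $2^m\binom{C_1M+m}{m}\le(CM/m)^m$ admissible vectors. We set $\Pi=\sum_{k\text{ admissible}}\pi_k$.

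The variables $\sqrt m|Y_{\tau_j}-Y_{\tau_{j-1}}|$ are independent and have bounded exponential moments. Their sum is thus at most $Cm$, and the first condition holds, except with probability $\e^{-m}$.

Let $\Omega_2$ be the event that $|Y_s-Y_{s'}|\le1/2$ for all $0\le s,s'\le T$ with $|s-s'|\le(1+3K)T/\sqrt m$. Its complement has probability at most $C\e^{-c\sqrt m}$. On $\Omega_2$ we have $|z_s|\le1$ for all $s\le t$. On $\Omega_2\cap\{A_t\le K\}$ it follows that $\sum_jw_j\le\e mA_t\le3Km$. There we also have $S_s\le\sqrt m$ for all $s\le t$. Otherwise $Y_s>1/2$, so that $s>(1+3K)T/\sqrt m$. At least $(1+3K)T/\sqrt m$ dates up to $s$ would then have prices above $\e^{-1/2}\sqrt m$, which forces $A_t>K$. This gives the third condition. We conclude that $\E[(1-\Pi)^21_{\{A_t\le K\}}]\le C\e^{-c\sqrt m}$.

\emph{Step 2: one block.} Let $O_j=\max_{s\in I_j}|Y_s-Y_{\tau_j}|/\delta$. If $M\ge T$, the blocks are singletons and $O_j=0$. Otherwise $\delta=m^{-1/2}$, and $O_j$ has uniformly Gaussian tails. Hence there is a constant $a$ such that the integers $\ell_j^\ast=\lfloor(1+O_j)^2/a^2\rfloor$ satisfy
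\begin{equation}\label{eq18}
 \E[18^{\ell_j^\ast}]\le2,\qquad |z_s|\le a\delta\sqrt{\ell_j^\ast+1}\quad(s\in I_j).
\end{equation}
For $\ell\in\{0,1,\dots,\infty\}$ let $r_\ell=\min\{1,a\delta\sqrt{\ell+1}\}$ and $R_\ell(z)=(\e^z-1-z)\chi(z/r_\ell)$. Applying \eqref{eqH1} to $z\mapsto R_\ell(r_\ell z)$ gives $\|R_\ell\|_\Wcal\le Cr_\ell^2$. For $|\xi|\le M^2$ we define
\[ F_{j,\ell}=\exp\bigg(\im\xi\,\frac{\e^{k_j\delta}}{T}\sum_{s\in I_j}\big(1+z_s+R_\ell(z_s)\big)\bigg).\]
These functions have modulus $1$, and $\prod_jF_{j,\infty}=\e^{\im\xi A_t}$ on $\Omega_2$. By \eqref{eq18}, $F_{j,\ell}=F_{j,\infty}$ whenever $\ell\ge\ell_j^\ast$. For a fixed value of $k$, the terms $1+z_s$ are affine in $X$ and contribute a factor of norm $1$ in $\Wcal$. Since $M^2\delta^2=m$, we obtain
\begin{equation}\label{eqFnorm}
 \|F_{j,\ell}\|_\Wcal\le\exp\big(Cw_j(\ell+1)\big).
\end{equation}

\emph{Step 3: combining the blocks.} Using one cutoff $\ell$ for all blocks would make the exponent too large. We instead let blocks of similar weight share a budget. Let $\Jcal_0=\{j\mid w_j\le1\}$ and $\Jcal_p=\{j\mid2^{p-1}<w_j\le2^p\}$ for $1\le p\le\bar p=\lceil\log_2(6\sqrt m)\rceil$. For admissible $k$ these groups contain all blocks. Set $h=\lceil\sqrt m\rceil$, $\Delta_{j,0}=F_{j,0}$ and $\Delta_{j,\ell}=F_{j,\ell}-F_{j,\ell-1}$ for $\ell\ge1$. We define
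\[ G^{(p)}=\sum_{\substack{(\ell_j)_{j\in\Jcal_p}\\ \sum_j\ell_j\le|\Jcal_p|+h}}\ \prod_{j\in\Jcal_p}\Delta_{j,\ell_j},\qquad G_\xi=\sum_{k\text{ admissible}}\pi_k\prod_{p=0}^{\bar p}G^{(p)},\]
where $G^{(p)}$ depends on $k$ and $\xi$, and equals $1$ for an empty group. The weak continuity in $\xi$ is clear from this formula. The sum defining $G^{(p)}$ has at most $2^{2|\Jcal_p|+h}$ terms. By \eqref{eqFnorm} and admissibility,
\[ \log\prod_p\|G^{(p)}\|_\Wcal\le C\sum_p2^p(|\Jcal_p|+h)\le C\Big(m+2\sum_jw_j+2^{\bar p+1}h\Big)\le Cm.\]
With the count in Step 1, this gives $\|G_\xi\|_\Wcal\le(CM/m)^m$.

\emph{Step 4: the error.} We let $k$ be random again. Without the budget constraint, the sum defining $G^{(p)}$ would equal $\prod_{j\in\Jcal_p}F_{j,\infty}$. Its terms vanish unless $\ell_j\le\ell_j^\ast$ for all $j$. Their moduli add up to at most $\prod_{j\in\Jcal_p}(1+2\ell_j^\ast)\le3^{L_p}$, where $L_p=\sum_{j\in\Jcal_p}\ell_j^\ast$. So $d_p=|G^{(p)}-\prod_{j\in\Jcal_p}F_{j,\infty}|$ satisfies
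\[ d_p^2\le9^{L_p}1_{\{L_p>|\Jcal_p|+h\}}\le2^{-h}\prod_{j\in\Jcal_p}\frac{18^{\ell_j^\ast}}2 .\]
The group of block $j$ is determined by $k_j$, and $\ell_j^\ast$ is independent of $(k_1,\dots,k_j,\ell_1^\ast,\dots,\ell_{j-1}^\ast)$. Successive conditioning and \eqref{eq18} yield $\E[\prod_{p\in P}d_p^2]\le2^{-h|P|}$ for every $P\subset\{0,\dots,\bar p\}$. For admissible $k$ we have
\[ \Big|\prod_pG^{(p)}-\prod_jF_{j,\infty}\Big|\le\prod_p(1+d_p)-1.\]
Expanding the product, we see that the right hand side has $L^2$-norm at most $(1+2^{-h/2})^{\bar p+1}-1\le C\e^{-c\sqrt m}$. Replacing $\prod_jF_{j,\infty}$ by $\e^{\im\xi A_t}$ adds at most $2(1-\Q[\Omega_2])^{1/2}$. We multiply by the indicator that $k$ is admissible and take the conditional expectation given $X$. This gives $\|G_\xi-\Pi\e^{\im\xi A_t}\|\le C\e^{-c\sqrt m}$. \qed

\subsection{Proof of Theorem~\ref{thmmat}}

We use the elementary relations, valid for $M,T\ge1$,
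\begin{equation}\label{eqelem}
 \log(1+M)\le T\log(1+M/T)\asymp\min\{M,T\}\log(2+M/T).
\end{equation}

\emph{Lower bound.} Fix $\kappa$ as in Lemma~\ref{lemlaw}(ii) with $\theta=1$. Let $T_0=90/\kappa$, $u=\lfloor\kappa T\rfloor\ge90$, $t=T$ and $\omega=1$. Proposition~\ref{proplow} with $g=1$ and $m=5$ shows that the measure $\Q[\Gamma_u,A_T\in dx]$ has a Fourier transform bounded by $\min\{1,C|\xi|^{-5/2}\}$. It therefore has a density $p$ with $|p|+|p'|\le C$. Lemma~\ref{lemlaw}(ii) gives $p(K)\ge c$.

Fix a smooth probability density $v_0$ supported in $[1,2]$, and let $\psi_0(z)=\int\e^{\im\xi z}v_0(\xi)d\xi$. This is a Schwartz function. Integrating by parts twice gives
\[ b_0=\int(-z)^+\psi_0(z)\,dz=-\int\xi^{-2}v_0(\xi)\,d\xi\ne0.\]
For $\Xi\ge1$ let $W=\psi_0(\Xi(A_T-K))1_{\Gamma_u}$. Then $\|W\|\le C\Xi^{-1/2}$ and
\[ \E[fW]=\Xi^{-2}\int(-z)^+\psi_0(z)p(K+z/\Xi)\,dz=\Xi^{-2}\big(b_0p(K)+O(1/\Xi)\big).\]
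For large $\Xi$, Lemma~\ref{lemdual} thus yields
\[ c\,\Xi^{-2}\le C\big(e_n(f)+L^{-1/2}\big)\Xi^{-1/2}+2K\sqrt{nL}\,\rho(\Xi).\]
Now let $n=N(f,\eps)$, $M=\eps^{-1/3}$, $L=\lceil M^6\rceil$ and $\Xi=c_1M^2$. For a small constant $c_1$, the first term on the right is at most half the left hand side. Hence, for some $C_2\ge1$,
\[ n\ge cM^{-14}\left(\frac{M}{C_2m}\right)^{2m}\quad\text{for all integers $1\le m\le u/6$.}\]
We take $m=\lfloor\min\{u/6,M/(\e C_2)\}\rfloor$. For small $\eps$ we have $m\ge15$ and $m\asymp\min\{M,T\}$. The function $x\mapsto(M/(C_2x))^x$ increases for $x\le M/(\e C_2)$. Comparing with $x=15$, we get $cM^{-14}(M/(C_2m))^m\ge1$ for large $M$. It follows that
\[ \log n\ge m\log\frac{M}{C_2m}\ge m\max\Big\{1,\log\frac M{C_2T}\Big\}\ge cH(T,\eps),\]
where the last step uses \eqref{eqelem}.

\emph{Upper bound.} Since $A_T>0$, we have $f=K\Lambda(A_T/K)$, that is,
\begin{equation}\label{eqfourier}
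 f=\int\e^{\im\xi A_T}v(\xi)\,d\xi,\qquad v(\xi)=\frac{1-\cos K\xi}{\pi\xi^2},\qquad\int v(\xi)\,d\xi=K.
\end{equation}
We now let $M=\lceil C_3\eps^{-1/3}\rceil$, for a large constant $C_3$, and $m=\min\{M,T\}$. Note that $T\log(1+M/T)\le CH(T,\eps)$.

Assume first that $M\le T^2$, so that $m\ge\sqrt M$. By Plancherel's theorem and Lemma~\ref{lemlaw}(i), the part of the integral \eqref{eqfourier} over $|\xi|>M^2$ has norm at most $CM^{-3}$. Take $\Pi$ and $G_\xi$ from Proposition~\ref{propup} with $t=T$, and set $G=\int_{|\xi|\le M^2}G_\xi v(\xi)d\xi$. Then $\|G\|_\Wcal\le K(CM/m)^m$ and
\[ \|f-G\|\le\|(1-\Pi)f\|+\|\Pi f-G\|\le CM^{-3}+C\e^{-c\sqrt m}\le CM^{-3}\le\eps/2.\]
Lemma~\ref{lemmaurey} gives $N^{\exp}(f,\eps)\le C\eps^{-4}(CM/m)^{2m}$. By \eqref{eqelem}, the logarithm of this is at most $CH(T,\eps)$.

Assume now that $M>T^2$. As a function of $(Y_1,\dots,Y_T)$, the payoff is $K$-Lipschitz in the maximum norm. With $\delta=c_2\eps$, we set
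\[ G=\sum_{k\in\Z^T,\ \max_s|k_s|\le\delta^{-2}}\Big(K-\frac1T\sum_s\e^{k_s\delta}\Big)^+\prod_s\Lambda(Y_s/\delta-k_s).\]
Then $0\le G\le K$, and $|f-G|\le K\delta$ whenever $\max_s|Y_s|\le1/\delta-1$. Hence $\|f-G\|\le C\delta\le\eps/2$ for small $c_2$, and $\|G\|_\Wcal\le K(3\delta^{-2})^T$. Lemma~\ref{lemmaurey} gives $\log N^{\exp}(f,\eps)\le CT\log M\le2CT\log(M/T)$, which completes the proof. \qed

\subsection{Proof of Corollary~\ref{cormat}}

The function $H(T,\eps)$ increases in $T$ and is at most $\eps^{-1/3}$. Let $c,C$ be the constants of Theorem~\ref{thmmat}.

(i): For $\eps^{-1/3}=(\log n)/C$ we get $N^{\exp}(f,\eps)\le n$. For $\eps^{-1/3}=\e^{1/c}\log n$ and $T\ge\log n$ we get $cH(T,\eps)>\log n$, and hence $e_n(f)>\eps$.

(ii): For $n=\lceil4C(\eta)^2/\eps^2\rceil$, some sample gives $\|f-f_{\boldsymbol X}\|\le\eps$. Thus $N(f,\eps)\le1+4C(\eta)^2/\eps^2$. The claim follows because $H(T,\eps)\ge\eps^{-1/3}\log2$. \qed

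\subsection{Proof of Theorem~\ref{thmint}}

We write $\ell=\log\log n$ and let $n$ be large. We have $A_T=A_t+S_tA'$, where $A'$ is independent of $\Fcal_t$ and distributed as $A_{T-t}$. Note that $\E[A']\le\e^{|r|}$.

\emph{Lower bound.} Fix $\kappa$ as in Lemma~\ref{lemlaw}(ii). Let $u=\lfloor\kappa T\rfloor$ and $m=\lfloor\kappa(\log n)/12\rfloor\le u/6$. We choose $\Xi=C_\kappa(\log n)^2$ such that $\rho(\Xi)\le n^{-2}$, and we set
\[ \delta=\Xi^{-1-\kappa},\qquad y=\log(4\e^{|r|}/\delta)\sim2(1+\kappa)\ell,\qquad\omega=1_{(-\infty,-y]}.\]
The positive measure $h(dx)=\E[V_t\,\omega(Y_t)1_{\Gamma_u};A_t\in dx]$ has mass at most $K$ and vanishes on $(K,\infty)$. Let $I=[K-3\delta/2,K-\delta/2]$. If $A_t\in I$ and $Y_t\le-y$, then $V_t\ge K-A_t-S_t\E[A']\ge\delta/4$. Lemma~\ref{lemlaw}(ii) therefore gives
\begin{equation}\label{eqmass}
 h(I)\ge\exp\left(-\frac{(1+o(1))y^2}{2\sigma^2(\theta-4\kappa)}\right).
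\end{equation}
Let $\widehat h(\xi)=\int\e^{\im\xi x}h(dx)$. Lemma~\ref{lemdual}, with $\nu$ a point mass, $L=n$ and $\|W\|^2\le\Q[Y_t\le-y]$, gives
\begin{equation}\label{eqhhat}
 \sup_{|\xi|\ge\Xi}|\widehat h(\xi)|\le e_n(V_t)\exp\left(-\frac{(1+o(1))y^2}{4\sigma^2\theta}\right)+\frac C{\sqrt n}.
\end{equation}

We compare these two bounds by finite differences. The function $b(x)=\Lambda((x-K+\delta)/\delta)$ is nonnegative, at least $1/2$ on $I$, and of the form $\int\e^{\im\xi x}\nu(d\xi)$ with $\nu$ of total variation $1$. For every integer $q\ge1$, the function
\[ \sum_{l=0}^q(-1)^l\binom qlb(x-2l\delta)=\int(1-\e^{-2\im\delta\xi})^q\,\e^{\im\xi x}\nu(d\xi)\]
agrees with $b$ on $(-\infty,K]$. We integrate it against $h$ and split at $|\xi|=\Xi$ to obtain
\[ \tfrac12h(I)\le K(2\Xi^{-\kappa})^q+2^q\sup_{|\xi|\ge\Xi}|\widehat h(\xi)|.\]
Take $q=\lceil\ell^{3/2}\rceil$. Then $2^q=\e^{o(\ell^2)}$, while $(2\Xi^{-\kappa})^q$ and $2^q/\sqrt n$ are negligible against \eqref{eqmass}. With \eqref{eqhhat} we arrive at
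\[ \log e_n(V_t)\ge-(1+o(1))\frac{2(1+\kappa)^2\ell^2}{\sigma^2}\left(\frac1{\theta-4\kappa}-\frac1{2\theta}\right).\]
As $\kappa$ can be arbitrarily small, the lower bound follows.

\emph{Upper bound.} Let $\varphi(\zeta)=\E[\e^{\im\zeta A_{T-t}}]$. By \eqref{eqfourier},
\[ V_t=\int\e^{\im\xi A_t}\varphi(\xi S_t)v(\xi)\,d\xi.\]
We apply Proposition~\ref{proplow} at date $T-t$, with $g=1$, $\omega=1$, $u=\lfloor T/\ell^3\rfloor$ and $m=\lfloor\ell^3\rfloor$. Its assumptions hold because $T\ge\log n$. Together with \eqref{eqGamma}, it gives $|\varphi(\zeta)|\le C\e^{-c\ell^3}$ for $|\zeta|\ge\ell^{13}$. Let $M=\lfloor c_3\log n\rfloor\le T$, for a small constant $c_3$. For $|\xi|>M^2$ we infer that
\begin{equation}\label{eqhigh}
 \|\varphi(\xi S_t)\|\le C\e^{-c\ell^3}+\Q[S_t\le\ell^{13}/M^2]^{1/2}\le\exp\left(-\frac{(1+o(1))\ell^2}{\sigma^2\theta}\right).
\end{equation}
With $\Pi$ and $G_\xi$ from Proposition~\ref{propup}, we set
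\[ G=\int_{|\xi|\le M^2}G_\xi\,\varphi(\xi\e^{Y_t})\chi(Y_t/M)\,v(\xi)\,d\xi.\]
Since $|\varphi'|\le\e^{|r|}$, \eqref{eqH1} shows that $z\mapsto\varphi(\xi\e^z)\chi(z/M)$ has norm at most $\e^{CM}$ in $\Wcal$. Hence $\|G\|_\Wcal\le\e^{CM}\le n^{1/8}$ for small $c_3$. Comparing both $V_t$ and $G$ with $\Pi V_t$, we see that $\|V_t-G\|$ is at most $K$ times \eqref{eqhigh} plus
\[ C\e^{-c\sqrt M}+K\,\Q[|Y_t|>M]^{1/2}.\]
Lemma~\ref{lemmaurey}, with both integers equal to $\lfloor\sqrt n\rfloor$, gives $e_n^{\exp}(V_t)\le\|V_t-G\|+Cn^{-1/8}$. All terms other than \eqref{eqhigh} are negligible, which proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thmbar}}

Constants may now depend on the parameters listed in the theorem. We may assume that $\eps$ is small. Set $\ell=\log(1/\eps)$, $\delta=\eps^3$ and $b=\log B<0$. We first consider one stock, with log-price $Y$. Using independent uniform variables $\vartheta_s$, we round it to $\bar Y_s=\delta\lfloor Y_s/\delta+\vartheta_s\rfloor$.

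\emph{The search.} Let $2^{J-1}\le T<2^J$, and let $j_0$ be the least $j\ge0$ with $2^j/T\ge\delta^2$. There are at most $C\ell$ levels $j_0\le j\le J$. The blocks of level $j$ are the sets $[s,s+2^j)\cap\{0,\dots,T\}$, where $s$ runs through the grid $2^j\Z\cap[0,T]$. Let $h_j=a\sqrt{\ell2^j/T}\ge\delta$. For a large constant $a$, the following event $\Omega_3$ has probability at least $1-\eps^3$: on every block of every level $j$, the path stays within $h_j$ of its value at the left endpoint.

We start with the single block of level $J$ and proceed level by level, from left to right. To examine a block, we read $\bar Y_s$ at its left endpoint. If $\bar Y_s\le b$, we stop and report a crossing. If $b<\bar Y_s\le b+2h_j$ and $j>j_0$, we split the block and examine its sub-blocks at the next level. If no blocks remain, we report that there is no crossing.

\emph{Accuracy.} A reported crossing implies $\min_sY_s\le b+\delta$. If none is reported, the examined blocks that were not split cover all dates. On $\Omega_3$ we have $Y>b$ on those with $\bar Y_s>b+2h_j$. The others have level $j_0$. Either they are singletons or $h_{j_0}\le C\sqrt\ell\delta$, so that $Y>b-C\sqrt\ell\delta$ on them. On $\Omega_3$ the report is thus correct unless $|\min_sY_s-b|\le C\sqrt\ell\delta$.

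For a small constant $c_4$, the path stays above $b/2$ up to date $c_4T/\ell$, except with probability $\eps^3$. Given the bridge, its minimum over the later dates increases in $Y_T$ with slope at least $c_4/\ell$. The report is therefore wrong with probability at most $C\ell^{3/2}\eps^3$.

\emph{Number of readings.} Suppose $\Omega_3$ holds and a grid point $s$ of level $j$ has $Y_s\le b-h_j$. Then all coarser blocks containing $s$ are split, unless the search has already stopped. So the search stops at $s$ at the latest. The number of splits at level $j$ is thus at most the number of grid points with $Y\le b+3h_j$ that precede the first one with $Y\le b-h_j$. Over any $\lceil\ell\rceil$ consecutive grid steps within $[0,T]$, the path drops by at least $4h_j$ with probability at least $c$, independently of the past. By the strong Markov property, that number exceeds $C\ell^2$ with probability at most $\eps^3$. Hence the search reads at most $C\ell^3$ values, except with probability $C\ell\eps^3$.

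\emph{The approximation.} We run the search for each stock and read the rounded terminal values. The output is $(K-\min_i\exp(\bar Y_{i,T}))^+$ if a crossing was reported, and $0$ otherwise. We abort with output $0$ if more than $C\ell^3$ values are needed or if a value lies outside $[-1/\delta,1/\delta]$. The output lies in $[0,K]$, and it is within $K\delta$ of $f_B$ except with probability $C\ell^{3/2}\eps^3$. Its conditional expectation $G$ given $X$ thus satisfies $\|f_B-G\|\le\eps/2$.

A run is determined by the sequence of values it reads. So at most $(C\delta^{-2})^{C\ell^3}\le\e^{C\ell^4}$ runs have nonzero output. Given $X$, the probability of a run is the product of the factors $\Lambda(Y_{i,s}/\delta-k_{i,s})$ over the distinct pairs $(i,s)$ that it reads, where $\delta k_{i,s}$ is the value read. Consequently, $\|G\|_\Wcal+\operatorname{Lip}(G)\le\e^{C\ell^4}$. Lemma~\ref{lemmaurey} on $\R^{dT}$, with $F=G$, gives $N^{\exp}(G,\eps/2)\le\e^{C\ell^4}$, and the theorem follows. \qed

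\end{document}
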